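# A KERNEL-BASED INTERIOR POINT METHOD THAT SOLVES A COST-PERTURBED LINEAR PROGRAM EXACTLY IN $\mathcal O(\sqrt{nm}\log(n/\delta))$ ITERATIONS

Claude

*Autonomous unpublished manuscript*

The known iteration bounds for interior point methods based on kernel functions grow linearly in $\log(n/\varepsilon)$, where $\varepsilon$ is the duality gap. We show that this growth can be reduced to a square root, and eventually stopped, if the cost vector may move by a prescribed amount $\delta$. Consider any linear program with $n$ variables and $m$ equations for which the all-one vector is primal and dual feasible, and fix a kernel function. Our method keeps the constraints exact and reaches gap $\varepsilon$, for a cost vector within $\delta$ of the given one, in

$$\mathcal O\Big(\sqrt{\,n\,\log(n/\delta)\,\min\{\log(n/\varepsilon),\ m\log(n/\delta)\}}\Big)$$

Newton iterations. The value $\varepsilon=0$ is allowed, and no condition number appears. Neither the perturbation nor the starting point is needed when the matrix and one of the two data vectors are integral, with subdeterminants and entries at most a given $U$. If such a problem has an optimum, it is solved exactly in $\mathcal O(n\log(nU))$ iterations, whatever real numbers the other vector contains.

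## 1. INTRODUCTION

We study the linear optimisation problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

and its dual

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$ and $n\ge2$. Unless stated otherwise, $x^0=s^0=e$ is assumed feasible, $e$ being the all-one vector. This is the point with $\mu=1$ on the *central path*, which consists of the feasible solutions with $xs=\mu e$.

Products and quotients of vectors are taken coordinatewise, and $\|\cdot\|$ is the 2-norm. We write $A_j$ for the $j$th column of $A$, and $A_J$, $x_J$ for restrictions to an index set $J$. Computation is in real arithmetic. A *Newton iteration* solves a system with a matrix $AD^{-1}A^T$, $D$ positive diagonal, for at most two right hand sides.

A kernel function determines a direction of return to the central path. For the kernel

$$(1)\qquad \psi(t)=\frac{t^2-1}{2}-\int_1^t\exp(\zeta^{-q}-1)\,d\zeta,\qquad q\ge1,$$

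Amini and Peyghami [4] proved that the large-update method reaches gap $\varepsilon$ in $\mathcal O(q\sqrt n(\log n)^{1+1/q}\log(n/\varepsilon))$ iterations. Other kernels give $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$ [5, 13]. The small-update bound $\mathcal O(\sqrt n\log(n/\varepsilon))$, which goes back to Renegar [14], was attained in a wide neighbourhood by Ai and Zhang [1]. A kernel bridging the large-update and small-update bounds is reported in [17]. Lee and Sidford [11] replaced $\sqrt n$ by $\sqrt m$, up to logarithmic factors. All these bounds are linear in $\log(1/\varepsilon)$.

Bounds free of $\varepsilon$ are known, but they depend more heavily on the dimension.

- Vavasis and Ye [18] need $\mathcal O(n^{3.5}\log(n+\bar\chi_A))$ iterations, where $\bar\chi_A$ is a condition number of $A$. This was reduced to $\mathcal O(n^{2.5}\log n\log(n+\bar\chi^*_A))$ in [6], where $\bar\chi_A^*$ is the best value under column scaling.
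- The extension [8] of Tardos's scheme [16] uses $\mathcal O(m)$ approximate solves for feasibility and $\mathcal O(nm)$ for optimisation. With a standard method, each solve costs $\mathcal O(\sqrt n\log(n+\bar\chi_A))$ iterations.
- The bound of [2] is $\sqrt n$ times a logarithm times a sum of $n$ straight line complexities, each at least one. See [7] for refinements.
- A recent preprint [19] announces a strongly polynomial algorithm with $\mathcal O(nm^2+m^{50})$ operations.

In this paper we separate the accuracy $\varepsilon$ of complementarity from the accuracy $\delta$ to which the cost vector is respected. For every problem as above and every fixed kernel, including (1), we find a feasible solution with gap at most $\varepsilon$ for some cost $\tilde c$ with $\|\tilde c-c\|\le\delta$. The number of Newton iterations is

$$(2)\qquad \mathcal O\Big(\sqrt{\,n\,\log(n/\delta)\,\min\{\log(n/\varepsilon),\ m\log(n/\delta)\}}\Big).$$

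Thus the bound involves the *geometric mean* of the two numbers of digits, where earlier bounds involve the larger one. For $\varepsilon=0$ it is $\mathcal O(\sqrt{nm}\log(n/\delta))$. To our knowledge both statements are new.

The perturbation can be removed in the following cases.

1. For every problem, $\delta=\varepsilon/(100n)$ gives an $\varepsilon$-solution of $(P)$ and $(D)$ themselves in $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations. This improves the bound of [4] and equals the best known bound in terms of $n$ and $\varepsilon$ alone.
2. Suppose the distance of a feasible point from the optimal set is at most $H$ times its objective error, for a given $H\ge2$. Then a feasible $\varepsilon$-optimal solution of $(P)$ costs $\mathcal O(\sqrt{n\log(nH)\log(n/\varepsilon)})$ iterations.
3. Suppose $A$ and one of $b,c$ are integral, with subdeterminants and entries at most a given $U$. Then an optimal pair, if one exists, costs $\mathcal O(n\log(nU))$ iterations, and no starting point is needed. For $m=\Theta(n)$, none of the $\varepsilon$-free bounds above has a dimension factor below $n^{3/2}$. Those bounds do allow both vectors to be real, which ours does not.
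4. A feasible system $Ax=b$, $x\ge0$ with real data is solved exactly in $\mathcal O(\sqrt{nm}\log(n+\kappa))$ iterations, where $\kappa$ is a given bound on the circuit imbalance of $A$. Here $\log(n+\kappa)$ can be taken of order $\log(n+\bar\chi_A)$ [6]. This saves a factor $\sqrt m$ over [8] with a standard solver. Combining [8] with [11] gives a smaller bound only when $n$ exceeds roughly $m^2$.

Unlike the method of [4], ours chooses the barrier update parameter adaptively and stays in a narrow neighbourhood.

The proof rests on one observation: a step has to be short only when it decreases the product of the dual slacks substantially. We set each slack to zero once it is tiny, so this product has a limited range. A regularising term in the Newton system keeps the corresponding primal variables positive without a barrier.

Several ingredients have predecessors. Adaptive updates are due to Mizuno, Todd and Ye [12], and measuring their number by an integral along the path is due to Sonnevend, Stoer and Zhao [15]. Regularised Newton systems are standard [3], and our use of them is in the spirit of Ekeland's principle [9]. Solving exactly while perturbing one data vector is the inner loop of [16, 8]. Our jump is a simple relative of the layered least squares steps of [18, 2], with columns chosen as in rank-revealing factorisations [10].

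Section 2 presents the algorithm, and Section 3 analyses one Newton step. Section 4 bounds the number of outer iterations. Section 5 proves (2) and its consequences, and Section 6 concludes.

## 2. PRELIMINARY

Multiplying $Ax=b$ by a nonsingular matrix changes neither the feasible $x$ nor the feasible $s$. In describing and analysing the algorithm we therefore assume $AA^T=I$. Then $\|A^Tr\|=\|r\|$ and $\|Az\|\le\|z\|$ for all $r$ and $z$.

A *kernel function* is a twice differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''(1)>0$. For (1) we have $\psi''(1)=1+q$. Put

$$h(t)=-\frac{2\psi'(t)}{\psi''(1)}.$$

Since $h(t)=-2(t-1)+o(|t-1|)$, there is a threshold $\tau\in(0,1/100]$, depending only on $\psi$, such that

$$(3)\qquad |t^2+t\,h(t)-1|\le\tfrac1{10}|t^2-1|\quad\text{whenever } t>0 \text{ and } |t^2-1|\le\tau.$$

The constants in $\mathcal O(\cdot)$ depend only on $\tau$. We allow any feasible starting point with

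$$(4)\qquad \tfrac12e\le x^0,s^0\le2e,\qquad \|x^0s^0-e\|\le\tau.$$

Let $0<\delta\le1/4$ and $0\le\varepsilon\le1$, and set

$$K=\Big(\frac{n}{\tau\delta}\Big)^3\ge(400n)^3 .$$

The algorithm keeps a triple $(x,y,s)$, a number $\mu$, and a partition of the indices into a set $N$ and a set $B$ of *released* indices, with $s_B=0$. We write

$$v=\sqrt{x_Ns_N/\mu},\qquad \xi=A^Ty+s-c,$$

so the current cost vector is $\tilde c=c+\xi$.

**The Newton step.** For $w\in\mathbb R^N$, consider the system

$$(5)\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta s=\frac{\Delta x}{K^2\mu},\qquad \Delta s_B=0,\qquad d_x+d_s=w,$$

where $d_x=v\,\Delta x_N/x_N$ and $d_s=v\,\Delta s_N/s_N$ are the scaled directions.

Let $D$ be diagonal, with $D_{ii}=1/(K^2\mu)+s_i/x_i$ on $N$ and $D_{ii}=1/(K^2\mu)$ on $B$. Let $f$ equal $s_Nw/v$ on $N$ and zero on $B$. Eliminating $\Delta s$ gives $D\Delta x-A^T\Delta y=f$, and hence $AD^{-1}A^T\Delta y=-AD^{-1}f$. So (5) has a unique solution, which is linear in $w$.

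Write $d_s(w)$ to show the dependence on $w$. Lemma 3.1 shows that $v^Td_s(v)\ge0$. The default barrier update parameter is

$$(6)\qquad \theta=\frac{\sqrt\tau}{4\max\{1,\sigma\}},\qquad\text{where }\ \sigma=\sqrt{v^Td_s(v)} .$$

The Newton step solves (5) with

$$(7)\qquad w=h(v)-\theta v,$$

adds $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$, and replaces $\mu$ by $\mu_+=(1-\theta)\mu$. The term $h(v)$ is a positive multiple of the usual kernel direction $-\nabla\Psi(v)$, where $\Psi(v)=\sum_i\psi(v_i)$. By linearity, the two right hand sides $v$ and $h(v)$ suffice.

**The jump.** The algorithm also keeps a set $J\subseteq B$ of linearly independent columns. To *update $J$ within* a set $F\supseteq J$ means to perform the following changes for as long as one is possible:

- add $j\in F\setminus J$ if $\operatorname{dist}(A_j,\operatorname{range}A_J)>K^{-7}$;
- delete $j\in J$ if $\operatorname{dist}(A_j,\operatorname{range}A_{J\setminus\{j\}})<K^{-9}$.

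Let $x^N$ equal $x$ on $N$ and zero on $B$. Let $z\in\mathbb R^n$ minimise $\|Ax^N-Az\|$ among the vectors supported on $J$. The jump leaves $(y,s)$ unchanged and sets

$$(8)\qquad \begin{aligned} r&=Ax^N-Az, & \lambda&=\min\{1,\ K\|r\|/\mu\},\\ x^+&=x+(1-\lambda)(z-x^N+A^Tr), & \mu_+&=\lambda\mu . \end{aligned}$$

**Algorithm 1. Regularised Primal-Dual Algorithm for Linear Optimisation**

```
Input: a kernel function ψ and its threshold τ;
       tolerances δ and ε;
       a feasible starting point satisfying (4).
begin
  μ := 1;  N := {1,…,n};  B := ∅;  J := ∅;
  repeat                                      (outer iteration)
     F := B;  μ_stop := K^(-13) μ;
     while μ > μ_stop do                      (inner iteration)
        take the Newton step (5)–(7);
        for each i in N with s_i < K^(-3):
           set s_i := 0 and move i to B;      (release)
     update J within F;
     take the jump (8);
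end
Stop as soon as x^T s ≤ ε. This is tested after every inner
iteration and after every jump.
```

If $N$ becomes empty, or if $\lambda=0$, then $x^Ts=0$ and the algorithm stops.

## 3. PROPERTIES OF THE SEARCH DIRECTION

In this section $N\neq\emptyset$, $x_N>0$, $s_N>0$ and $\|v^2-e\|\le\tau$. In particular $0.99\le v_i\le1.01$.

LEMMA 3.1. *The form $\langle w',w\rangle_*=w'^Td_s(w)$ is symmetric and positive semidefinite. Its seminorm satisfies*

$$(9)\qquad \|w\|_*^2=\|d_s\|^2+\frac{\|\Delta x\|^2}{(K\mu)^2}\le\|w\|^2 .$$

PROOF: Let primes refer to the solution of (5) for $w'$. Since $\Delta s_B=0$ and $A\Delta x'=0$,

$$d_x'^Td_s=\frac{\Delta x'^T\Delta s}{\mu}=\frac{\Delta x'^T\Delta x}{(K\mu)^2}.$$

Hence $w'^Td_s=d_s'^Td_s+\Delta x'^T\Delta x/(K\mu)^2$. This proves the first assertion and the equality in (9). Finally, $\|w\|_*^2=w^Td_s\le\|w\|\,\|w\|_*$. □

Thus $\sigma=\|v\|_*\le1.01\sqrt n$, and

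$$(10)\qquad \frac15\sqrt{\tau/n}\le\theta\le\frac1{40}.$$

LEMMA 3.2. *The Newton step has the following properties, before any release.*

(i) $\|h(v)\|\le0.12\sqrt\tau$ *and* $\|d_s\|\le\|w\|_*\le0.37\sqrt\tau$.

(ii) $x_N^+>0$, $s^+_N\ge s_N/2$ *and* $\|v_+^2-e\|\le\tau/2$.

(iii) $\|\Delta x\|\le\frac12K^2(\mu-\mu_+)$, *and $\xi$ changes by at most $1/(2K)$ in norm.*

PROOF: By (3), $\|v\,h(v)\|\le1.1\tau$. Hence $\|h(v)\|\le1.2\tau\le0.12\sqrt\tau$. By (9) and (6),

$$\|w\|_*\le\|h(v)\|+\theta\sigma\le0.37\sqrt\tau .$$

This proves (i). It also gives

$$\|d_x\|_\infty\le\|h(v)\|+\theta\|v\|_\infty+\|d_s\|\le(0.12+0.26+0.37)\sqrt\tau=0.75\sqrt\tau .$$

The new values on $N$ are $x_N(e+d_x/v)$ and $s_N(e+d_s/v)$, so the first two claims of (ii) hold. Moreover $(1-\theta)v_+^2=v^2+vw+d_xd_s$, that is,

$$(1-\theta)(v_+^2-e)=\big(v^2+v\,h(v)-e\big)-\theta(v^2-e)+d_xd_s .$$

The three terms have norms at most $0.1\tau$, $0.025\tau$ and $0.28\tau$. Since $1-\theta\ge0.975$, we obtain (ii).

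By (9) and (i), $\|\Delta x\|\le K\mu/2$. Now $\mu=(\mu-\mu_+)/\theta$, and $1/\theta\le K$ by (10). This gives the first claim of (iii). The change in $\xi$ is $\Delta x/(K^2\mu)$, which gives the second. □

## 4. BEHAVIOUR OF THE ITERATES AND THE NUMBER OF OUTER ITERATIONS

We shall show that the following conditions hold after every inner iteration, and after every jump with $\lambda>0$:

$$(11)\qquad Ax=b,\quad x>0,\quad s_N\ge K^{-3}e,\quad s_B=0,\quad \|v^2-e\|\le\tau,\quad \|\xi\|\le\delta .$$

They hold initially.

4.1. EFFECT OF A JUMP. We first record the sizes of the variables.

LEMMA 4.1. *If (11) holds and $\mu\le1$, then*

$$\|x_N\|\le\tfrac12K^4\mu,\qquad e^Tx\le18n,\qquad e^Ts\le9n .$$

PROOF: For $i\in N$ we have $x_i\le1.01K^3\mu$, which gives the first bound. The vector $x-x^0$ lies in the null space of $A$, and $s-\xi-s^0$ lies in the range of $A^T$. Their orthogonality reads

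$$x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0-x^T\xi+(x^0)^T\xi .$$

Using (4) and $\|\xi\|\le1/4$, we get $\frac14e^Tx+\frac12e^Ts\le2n+2n+\frac n2$. □

LEMMA 4.2. *The set $J$ is changed at most $8m$ times in the whole run. All updates of $J$ and all jumps can be carried out with $\mathcal O(nm)$ arithmetic operations per change and per jump.*

PROOF: Consider $K^{8|J|}\sqrt{\det(A_J^TA_J)}$, which is $1$ for $J=\emptyset$. An addition multiplies the square root by the distance in question, and a deletion divides it by that distance. So every change multiplies the whole expression by more than $K$. The columns have norm at most one and $|J|\le m$, so the expression never exceeds $K^{8m}$.

For the cost, store the pseudoinverse $A_J^\dagger$ and the matrix $(I-A_JA_J^\dagger)A$. The required distances are the column norms of the second matrix and the reciprocals of the row norms of the first. A change of $J$ alters each matrix by a rank-one term, apart from one row added to or removed from $A_J^\dagger$. A jump needs a constant number of matrix-vector products. □

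LEMMA 4.3. *Suppose that, before a jump, (11) holds with $\mu\le1$ and $\|v^2-e\|\le\tau/2$. Then:*

(i) $Ax^+=b$.

(ii) *If $\lambda>0$, then $x_N^+>0$ and $\|v_+^2-e\|\le\tau$. If $\lambda=0$, then $x^+_N=0$.*

(iii) *For $i\in B\setminus J$, we have $|x_i^+-x_i|\le\mu-\mu_+$. For $i\in J$, we have $|x^+_i-x_i|\le(1+K^{13})(\mu-\mu_+)$.*

PROOF: Part (i) follows from $AA^T=I$ and the definition of $r$. Considering $\lambda=1$ and $\lambda<1$ separately, we see that

$$(1-\lambda)\|r\|=(1-\lambda)\mu_+/K .$$

On $N$ we have $x_N^+=\lambda x_N+(1-\lambda)A_N^Tr$. If $\lambda=0$, then $r=0$ and so $x_N^+=0$. Otherwise, Lemma 4.1 gives

$$\Big\|\frac{x_N^+s_N}{\mu_+}-v^2\Big\|\le\frac{\|s\|_\infty}{K}\le\frac\tau2 .$$

This proves (ii).

For $i\in B$ we have $|x_i^+-x_i|\le(1-\lambda)(|z_i|+\|r\|)$, and $(1-\lambda)\|r\|\le(1-\lambda)\mu=\mu-\mu_+$. Outside $J$, $z_i=0$. For $i\in J$, the fact that $i$ cannot be deleted gives

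$$K^{-9}|z_i|\le\|Az\|\le\|Ax^N\|\le\|x_N\|\le K^4\mu .$$

Part (iii) follows. □

4.2. FEASIBILITY AND THE NUMBER OF OUTER ITERATIONS. An inner iteration multiplies $\mu$ by at most $\exp(-\theta)$. Hence, within one outer iteration,

$$(12)\qquad \sum\theta\le13\log K+1\le14\log K .$$

LEMMA 4.4. *Conditions (11) hold throughout the first $16m+3$ outer iterations. The only exception is a final jump with $\lambda=0$, after which $Ax=b$, $x\ge0$, $s\ge0$, $x^Ts=0$ and $\|\xi\|\le\delta$.*

PROOF: We use induction over the steps. Every jump is preceded by an inner iteration, and a release does not increase $\|v^2-e\|$. So Lemmas 3.2 and 4.3 and the release rule give everything except $x_B>0$ and $\|\xi\|\le\delta$.

Let $i$ be released when the barrier parameter is $\bar\mu$. At that moment $x_i\ge0.99K^3\bar\mu$. By Lemma 3.2(iii) and Lemma 4.3(iii), each later step changes $x_i$ by at most $\frac12K^2(\mu-\mu_+)$, with an additional $K^{13}(\mu-\mu_+)$ in a jump with $i\in J$.

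The first contributions sum to at most $\frac12K^2\bar\mu$. In a jump with $i\in J\subseteq F$, the index $i$ was released before the current outer iteration began, so $\mu\le K^{-13}\bar\mu$. The additional contributions therefore sum to at most $\bar\mu$. Hence $x_i$ stays positive.

By (10), (12) and $16m+3\le19n$, the number of inner iterations under consideration is at most

$$19n\cdot14\log K\cdot5\sqrt{n/\tau}\le3990\,n^{3/2}\tau^{-1/2}K^{1/3}\le\delta K .$$

Here we used $\log K\le3K^{1/3}$ and $\delta K^{2/3}=n^2/(\tau^2\delta)\ge4000\,n^2\tau^{-1/2}$. By Lemma 3.2(iii), the Newton steps change $\xi$ by at most $\delta/2$ in total. The releases change it by at most $\sqrt nK^{-3}\le\delta/2$, and the jumps do not change it. □

The next lemma says that each outer iteration releases a column that is not yet well represented by $J$.

LEMMA 4.5. *Consider two consecutive jumps within the first $16m+3$ outer iterations. Let $J$ be the set used in the first, and let $B'$ be the set of released indices at the second. Then some $j\in B'$ satisfies $\operatorname{dist}(A_j,\operatorname{range}A_J)>K^{-7}$.*

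PROOF: Let $N,B,r,\lambda,x,x^+,\mu_+$ refer to the first jump. Let $N',x',\mu'$ describe the state just before the second. Then

$$r\ne0,\qquad \mu_+\le K\|r\|,\qquad \mu'\le K^{-13}\mu_+,\qquad B\subseteq B'.$$

The unit vector $u=r/\|r\|$ is orthogonal to the range of $A_J$. If the claim is false, then

$$\|A_{B'}^Tu\|\le\sqrt nK^{-7}\le K^{-6}.$$

We have $u^TA_Nx_N=\|r\|$ and $\|A_N^Tu\|^2=1-\|A_B^Tu\|^2\ge1/2$. Therefore

$$(13)\qquad u^TA_Nx_N^+=\lambda\|r\|+(1-\lambda)\|r\|\,\|A_N^Tu\|^2\ge\tfrac12\|r\| .$$

On the other hand, $Ax'=Ax^+$ gives

$$A_Nx_N^+=A_{N'}x'_{N'}+A_{B'}p,$$

where $p_i=x'_i-x_i^+$ on $B$ and $p_i=x_i'$ on $B'\setminus B$. By Lemmas 3.2(iii) and 4.1,

$$\|p\|\le\|x'-x^+\|+\|x_N^+\|\le K^4\mu_+,\qquad \|x'_{N'}\|\le K^4\mu'\le K^{-9}\mu_+ .$$

Consequently

$$u^TA_Nx_N^+\le(K^{-9}+K^{-2})\mu_+\le\frac{2\|r\|}{K},$$

which contradicts (13). □

LEMMA 4.6. *Algorithm 1 stops within $16m+3$ outer iterations.*

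PROOF: Otherwise it makes $16m+3$ jumps. Let $k\le16m+1$, and let $j$ be the index that Lemma 4.5 provides for jumps $k$ and $k+1$. In outer iteration $k+2$ we have $j\in F$. If $J$ has not changed since jump $k$, then $j$ is eligible for addition.

So $J$ changes between jumps $k$ and $k+2$. Taking $k=1,3,\dots,16m+1$ gives $8m+1$ changes, contrary to Lemma 4.2. □

## 5. DECREASE OF THE POTENTIAL AND THE COMPLEXITY OF THE ALGORITHM

5.1. DECREASE OF THE POTENTIAL. Define

$$\Pi=\sum_{i\in N}\log(2K^3s_i).$$

Initially $\Pi\le n\log(4K^3)$. By (11) and Lemma 3.2(ii), every term is nonnegative at all times, including just before a release. So $\Pi\ge0$, and a release does not increase $\Pi$. A jump does not change it.

LEMMA 5.1. *A Newton step with parameter $\theta$ satisfies*

$$\Pi_+-\Pi\le\theta-\frac{\tau}{40\,\theta}.$$

PROOF: We use $\log(1+t)\le t$, Lemma 3.1 and (7):

$$\begin{aligned}\Pi_+-\Pi&\le\sum_{i\in N}\frac{(d_s)_i}{v_i}=\langle v,\,h(v)-\theta v\rangle_*+(v^{-1}-v)^Td_s\\ &\le-\theta\sigma^2+\sigma\|h(v)\|+\|v^{-1}-v\|\,\|d_s\|.\end{aligned}$$

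Since $\|v^{-1}-v\|\le1.02\tau$, Lemma 3.2(i) gives

$$\Pi_+-\Pi\le-\theta\sigma^2+0.12\sqrt\tau\,\sigma+0.004\sqrt\tau .$$

If $\sigma\ge1$, then $\theta\sigma=\sqrt\tau/4$, and the right side is at most $-\sqrt\tau\,\sigma/10=-\tau/(40\theta)$.

If $\sigma<1$, then $\theta=\sqrt\tau/4$ and $\theta-\tau/(40\theta)=0.15\sqrt\tau$. The right side is then at most $0.124\sqrt\tau$. □

5.2. ITERATION COMPLEXITY. We can now prove the main result. We read $\log(n/0)$ as $+\infty$.

THEOREM 5.2. *Fix a kernel function, and let $0<\delta\le1/4$ and $0\le\varepsilon\le1$. From a feasible starting point satisfying (4), Algorithm 1 returns $(x,y,s)$ and $\tilde c$ with*

$$Ax=b,\quad x\ge0,\qquad A^Ty+s=\tilde c,\quad s\ge0,\qquad x^Ts\le\varepsilon,\qquad\|\tilde c-c\|\le\delta .$$

*The number of Newton iterations is*

$$\mathcal O\Big(\sqrt{\,n\,\log(n/\delta)\,\min\{\log(n/\varepsilon),\ m\log(n/\delta)\}}\Big).$$

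*The remaining work is $\mathcal O(nm)$ arithmetic operations and $\mathcal O(n)$ evaluations of $\psi'$ per iteration, and $\mathcal O(nm^2)$ further operations in total.*

PROOF: The properties of the output follow from Lemmas 4.4 and 4.6. The remaining work is bounded by Lemmas 4.2 and 4.6, together with $\mathcal O(nm^2)$ operations for making the rows orthonormal.

Let $\theta_1,\dots,\theta_k$ be the parameters of all the inner iterations, and let $S=\sum_j\theta_j$. By (12) and Lemma 4.6,

$$S\le14(16m+3)\log K .$$

If $\varepsilon>0$, then before the last inner iteration $\varepsilon<2n\mu\le2n\exp(\theta_k-S)$. Hence also $S\le\log(2n/\varepsilon)+1$.

Summing Lemma 5.1 and using $\Pi\ge0$, we obtain

$$\sum_{j=1}^k\frac1{\theta_j}\le\frac{40}{\tau}\big(n\log(4K^3)+S\big)=\mathcal O(n\log K).$$

By the Cauchy–Schwarz inequality,

$$k^2\le S\sum_{j=1}^k\frac1{\theta_j}=\mathcal O\big(n\log K\cdot\min\{\log(n/\varepsilon),\ m\log K\}\big).$$

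Since $\log K=\mathcal O(\log(n/\delta))$, the theorem follows. □

5.3. THE UNPERTURBED PROBLEM. Let $X^*$ be the optimal set of $(P)$, and let $\mathrm{opt}$ be its optimal value. We call $(P)$ *$H$-sharp* if every feasible $x$ satisfies

$$\operatorname{dist}(x,X^*)\le H(c^Tx-\mathrm{opt}).$$

COROLLARY 5.3. (i) *If $x^0=s^0=e$ and $0<\varepsilon\le1$, a feasible pair of $(P)$ and $(D)$ with gap at most $\varepsilon$ is found in $\mathcal O(\sqrt n\log(n/\varepsilon))$ Newton iterations.*

(ii) *Suppose (4) holds and $(P)$ is $H$-sharp with $H\ge2$. With $\delta=1/(2H)$, the output of Algorithm 1 satisfies $c^Tx-\mathrm{opt}\le2\varepsilon$. In particular, for $\varepsilon=0$ it is an optimal solution of $(P)$, found in $\mathcal O(\sqrt{nm}\log(nH))$ Newton iterations.*

PROOF: (i) Run the algorithm with gap tolerance $\varepsilon/2$ and $\delta=\varepsilon/(100n)$. The vector $s'=(s-\xi+\delta e)/(1+\delta)$ is nonnegative. It is a convex combination of $s-\xi$ and $s^0$, so it is feasible for $(D)$. The proof of Lemma 4.1 applies to the output, and gives

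$$x^Ts'\le\varepsilon/2+2\delta\,e^Tx\le\varepsilon .$$

(ii) Let $x^*\in X^*$ be nearest to $x$. Then $\tilde c^T(x-x^*)=s^T(x-x^*)\le\varepsilon$. Therefore

$$c^T(x-x^*)\le\varepsilon+\delta\|x-x^*\|\le\varepsilon+\tfrac12c^T(x-x^*). \qquad\square$$

We now remove the starting point. A *circuit* of a subspace is a nonzero vector in it whose support is minimal. Every vector $z$ of a subspace is a sum of circuits $g$ that *conform* to it, meaning that $g_i\neq0$ implies $g_iz_i>0$ [8, Lemma 2.1].

Let $W$ be the null space of $A$, and let $U\ge2$. We call $(W,c)$ *$U$-bounded* if $\|c\|_\infty\le U$ and, for each circuit $g$ of $W$, every nonzero number among $g_1,\dots,g_n,c^Tg$ has absolute value at least $\|g\|_\infty/U$. This condition does not involve $b$. For $c=0$ it says that the *circuit imbalance* of $A$ is at most $U$.

THEOREM 5.4. *Suppose that $(W,c)$ is $U$-bounded for a given $U$, and that $(P)$ has an optimal solution. Let $Ad=b$, $0\le\varepsilon\le1$ and $L=\log(nU)$. Without a starting point, one can compute $z$ with $Az=b$ and $\|z-x^*\|_\infty\le\varepsilon\|d\|_\infty$ for some $x^*\in X^*$, in*

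$$\mathcal O\Big(\sqrt{\,nL\,\min\{L+\log(1/\varepsilon),\ mL\}}\Big)$$

*Newton iterations. In particular, an exact optimal solution costs $\mathcal O(\sqrt{nm}\,L)$ iterations.*

PROOF: If $d=0$, then $z=0$ is optimal. Otherwise scale so that $\|d\|_\infty=1$. Put $\rho=nU^2+1$ and $M=12n^2\rho/\tau$. Consider the following big-$M$ problem, a variant of the one in [18], with $2n+1$ variables $\mathbf x=(x,\bar x,\hat x)\ge0$ and $m+1$ equations:

$$(14)\qquad \min\big\{c^T(x-\bar x)+\rho\,e^T\bar x:\ A(x-\bar x)=b,\ \ e^Tx+e^T\bar x+\hat x=(2n+1)M\big\}.$$

*The starting point.* The point $(Me+d/2,\ Me-d/2,\ M)$ is feasible. The multipliers $(0,-M)$ give the dual slack $(Me+c,\ (M+\rho)e-c,\ M)$. Divide the variables and the cost vector by $M$. Every entry of the two vectors is then within $2\rho/M$ of one, so (4) holds.

*An error bound.* Let $\mathbf x$ be feasible for (14), and put

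$$z=x-\bar x,\qquad G=c^Tz+\rho\,e^T\bar x-\mathrm{opt}.$$

Choose $x^*\in X^*$ nearest to $z$ in the 1-norm, and write $z-x^*$ as a sum of conforming circuits.

Call such a circuit $g$ *blocked* if $g_i<0$ for some $i$ with $x_i^*=0$. For such an $i$, the $i$th entries of all the circuits sum to $z_i\ge-\bar x_i$. Hence

$$\sum_{\text{blocked}}\|g\|_\infty\le U\,e^T\bar x .$$

Any other circuit $g$ is a feasible direction at $x^*$, so $c^Tg\ge0$. Equality would give an optimal solution nearer to $z$. Thus $c^Tg\ge\|g\|_\infty/U$. Since $|c^Tg|\le nU\|g\|_\infty$ for the blocked circuits,

$$G\ge\frac1U\sum_{\text{not blocked}}\|g\|_\infty+(\rho-nU^2)\,e^T\bar x .$$

It follows that

$$(15)\qquad e^T\bar x\le G,\qquad \|z-x^*\|_\infty\le UG .$$

*Sharpness of (14).* For any basis $I$, the entries of $A_I^{-1}A$ are at most $U$ in absolute value, because each nonzero entry is a ratio of entries of a circuit. So a basic optimal solution $x^\circ$ of $(P)$ satisfies $e^Tx^\circ\le n^2U\le M$.

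Extend $x^\circ$ and $x^*$ to vectors $\mathbf x^\circ$ and $\mathbf x^*$ that satisfy the equations of (14) with $\bar x=0$. The vector $\mathbf x^\circ$ is feasible, with last coordinate at least $2nM$. As $G\ge0$ always, (14) has optimal value $\mathrm{opt}$.

By (15),

$$\|\mathbf x-\mathbf x^*\|_1\le2(nU+2)G\le E,\qquad\text{where } E=6nUG .$$

So the last coordinate of $\mathbf x^*$ is at least $-E$. With $t=E/(E+2nM)$, the vector $(1-t)\mathbf x^*+t\mathbf x^\circ$ is therefore feasible and optimal for (14). Its distance from $\mathbf x$ is at most

$$E+2t(2n+1)M\le4E .$$

Thus (14) is $24nU$-sharp, and the scaled problem is $H$-sharp with $H=24nUM$.

*Conclusion.* Apply Corollary 5.3(ii) to the scaled problem with gap tolerance $\varepsilon/(2UM^2)$. This gives $G\le\varepsilon/U$, and (15) gives $\|z-x^*\|_\infty\le\varepsilon$. Since $\log H$ and $\log M$ are $\mathcal O(L)$, Theorem 5.2 gives the iteration bound. □

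COROLLARY 5.5. (i) *Let $A$ and $b$ be real, and let $\kappa$ be a given bound on the circuit imbalance of $A$. If $Ax=b$, $x\ge0$ is feasible, a solution is found in $\mathcal O(\sqrt{nm}\log(n+\kappa))$ Newton iterations.*

(ii) *Let $A$ and one of $b,c$ be integral, the other vector being real. Let a given $U\ge2$ bound the absolute values of the subdeterminants of $A$ and of the entries of the integral vector. If $(P)$ has an optimal solution, then optimal solutions of $(P)$ and $(D)$ are found in $\mathcal O(n\log(nU))$ Newton iterations.*

PROOF: Part (i) is Theorem 5.4 with $c=0$ and $\varepsilon=0$.

For (ii), Cramer's rule shows that every circuit of $W$ has a nonzero integral multiple with entries at most $U$ in absolute value. Every circuit of $W^\perp$ is a multiple of a row of $\det(A_I)A_I^{-1}A$ for some basis $I$, so the same holds for $W^\perp$.

If $c$ is integral, then $(W,c)$ is $U$-bounded, and Theorem 5.4 gives an optimal $x^*$. The optimal dual slacks are the nonnegative points of

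$$\{s\in c+W^\perp:\ s_i=0\text{ whenever }x_i^*>0\}.$$

The circuits of the direction space of this set are circuits of $W^\perp$. So (i) finds such a point.

If $b$ is integral, let $d$ be a basic solution of $Ad=b$, so that $\|d\|_\infty\le nU^2$. Problem $(D)$ is equivalent to

$$\min\{d^Ts:\ s\in c+W^\perp,\ s\ge0\},$$

which is in standard form with $n-m$ equations. The case $m=n$ is trivial. For a row $g$ of $\det(A_I)A_I^{-1}A$, the number $d^Tg$ is an entry of $\det(A_I)A_I^{-1}b$, and so is an integer. Hence $(W^\perp,d)$ is $nU^2$-bounded. The preceding argument now applies with the two problems interchanged. □

## 6. CONCLUSION

We have given a kernel-based primal-dual method whose iteration count, from a central starting point, is governed by the geometric mean of two numbers of digits: those required of the duality gap and those required of the cost vector. Once the second is fixed, the count stays at $\mathcal O(\sqrt{nm}\log(n/\delta))$ all the way to exact complementarity. For problems with an integral matrix and one integral data vector, this gives exact solutions in $\mathcal O(n\log(nU))$ iterations.

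Two limits of the result should be kept in mind. When nothing is known about the problem and no perturbation is allowed, the bound is $\mathcal O(\sqrt n\log(n/\varepsilon))$, which improves [4] but not [1, 14]. Also, the proof uses the adaptive parameter (6), and we do not know whether (2) can be attained with a fixed large update.

## REFERENCES

[1] W. Ai and S. Zhang, 'An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP', *SIAM J. Optim.* **16** (2005), 400–417.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, 'Interior point methods are not worse than simplex', *SIAM J. Comput.* (2025).

[3] A. Altman and J. Gondzio, 'Regularized symmetric indefinite systems in interior point methods for linear and quadratic optimization', *Optim. Methods Softw.* **11** (1999), 275–302.

[4] K. Amini and M.R. Peyghami, 'An interior point method for linear programming based on a class of kernel functions', *Bull. Austral. Math. Soc.* **71** (2005), 139–153.

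[5] Y.Q. Bai, M. El Ghami and C. Roos, 'A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization', *SIAM J. Optim.* **15** (2004), 101–128.

[6] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, 'A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix', arXiv:1912.06252.

[7] D. Dadush, H. Ma, B. Natura and L.A. Végh, 'Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following' (2026).

[8] D. Dadush, B. Natura and L.A. Végh, 'Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers', arXiv:2009.04942.

[9] I. Ekeland, 'On the variational principle', *J. Math. Anal. Appl.* **47** (1974), 324–353.

[10] M. Gu and S.C. Eisenstat, 'Efficient algorithms for computing a strong rank-revealing QR factorization', *SIAM J. Sci. Comput.* **17** (1996), 848–869.

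[11] Y.T. Lee and A. Sidford, 'Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves', arXiv:1910.08033.

[12] S. Mizuno, M.J. Todd and Y. Ye, 'On adaptive-step primal-dual interior-point algorithms for linear programming', *Math. Oper. Res.* **18** (1993), 964–981.

[13] J. Peng, C. Roos and T. Terlaky, 'Self-regular functions and new search directions for linear and semidefinite optimization', *Math. Program.* **93** (2002), 129–171.

[14] J. Renegar, 'A polynomial-time algorithm, based on Newton's method, for linear programming', *Math. Program.* **40** (1988), 59–93.

[15] G. Sonnevend, J. Stoer and G. Zhao, 'On the complexity of following the central path of linear programs by linear extrapolation II', *Math. Program.* **52** (1991), 527–553.

[16] É. Tardos, 'A strongly polynomial algorithm to solve combinatorial linear programs', *Oper. Res.* **34** (1986), 250–256.

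[17] I. Touil and S. Fathi-Hafshejani, 'A novel kernel function bridging iteration bounds in interior-point algorithms for linear programming', *Kybernetika* **61** (2025), 18–31.

[18] S.A. Vavasis and Y. Ye, 'A primal-dual interior point method whose running time depends only on the constraint matrix', *Math. Program.* **74** (1996), 79–120.

[19] 'Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations', arXiv:2612.15390 (2026).
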